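# On Learners That Are Never Helped by Data Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair classifier can be audited by injecting under-representation and label bias into its training data and recording how its test performance changes. We ask whether a learner can guarantee the outcome that such an audit expects: more bias never helps, so repairing the data never hurts. Our main results are: (1) for the error rate, no learner that can find the majority label has this guarantee; (2) for the balanced error of each group, *every* learner has a black-box conversion that satisfies the guarantee exactly, for all distributions and all unknown bias parameters; and (3) the conversion costs $\Theta(\sqrt{\ln N/n})$ in the worst case, where $N$ is the size of the unbiased training set and $n$ is the expected size of the group's rarer class. No other fixed weighting of false positive and false negative rates admits such a conversion.

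## 1 Introduction

Training sets often contain too few members of some subgroup, or labels that are systematically unfavorable to it. The usual advice is to collect the missing examples and correct the labels. This advice presumes that a learner does better on the repaired data, and that repairing one group's data does not harm another group.

Sharma, Deshpande and Shah [1] study the reverse process. Using the model of Blum & Stangl [2], they under-sample the positives and negatives of one group at rates $\beta_{\text{pos}},\beta_{\text{neg}}$, or flip its positive labels at rate $\nu$. They compare fair classifiers by the spread of the resulting heatmaps of test performance. We study the direction in which these heatmaps move. Our question is: *Can a good learner guarantee that injecting more bias never improves its performance on any group?*

The question is delicate for three reasons. The learner does not know which labels were flipped, or how many. Different biases need not be comparable, and deleting negatives does not commute with flipping positives. Finally, trying many biased copies of the data and selecting one on a holdout set is not enough, because adding a slightly worse candidate can increase the expected error of the selection.

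**Our Contributions:** We call a learner with the above guarantee *bias-monotone*.

- For the error rate, bias-monotonicity is incompatible with learning (Proposition 1). For group-wise balanced error, it is incompatible with consistency and equalized odds together (Proposition 2).
- Every learner can be made bias-monotone for the balanced error of both groups at once, using polynomially many calls to it (Theorem 1). The monotonicity is exact and needs no assumption on the distribution.
- The additive cost of our conversion is optimal, including its logarithm (Theorem 2). Balanced error is the only fixed weighting of the two error types for which the cost can vanish (Theorem 3).

Section 2 reviews earlier work and Section 3 defines the model. Section 4 treats the usual audit metrics, Section 5 states the main theorems with proof outlines, and Section 6 discusses them. The appendices contain the algorithm and the proofs.

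## 2 Related Work

Blum & Stangl [2], and later Sharma & Deshpande [3], give conditions under which equal opportunity constraints recover an optimal classifier from a biased distribution. Wang et al. [4] show that parity constraints on group-dependent noisy labels can reduce both accuracy and fairness. The theorems in [1] bound the loss of reweighing under under-representation. None of these results orders the finite-sample performance of a learner at two levels of bias.

Corrupted data can be beneficial. Cannings et al. [5] give settings in which label noise improves a standard classifier. González & Abu-Mostafa [6] and Medvedev et al. [7] show that a mismatched training distribution can beat the matched one at a fixed sample size.

The closest work concerns monotonicity in the sample size. Devroye et al. [8] asked for a consistent rule with a monotone learning curve, and Pestov [9] constructed one. Bousquet et al. [10] convert any learner into one whose error rate is monotone in the sample size $m$. Their learner is within $O(\sqrt{\log m/m})$ of the original one run on a constant fraction of the data. Their argument follows a single chain of sample prefixes, all drawn from the test distribution. We are not aware of an earlier conversion for subgroup-dependent sampling or unknown label bias.

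We borrow three ideas. From [10] we take the idea of deliberately weakening a learner to leave room for selection errors. The behavior of balanced error under label noise, equation (1) below, is known; see Menon et al. [11]. Using samples to attain a prescribed expectation inside a black-box reduction is in the spirit of the Bernoulli factories of Dughmi et al. [12].

## 3 Problem Setup

An example $(x,y,s)$ has features $x\in\mathcal X$, a label $y\in\{0,1\}$ and a group $s\in\{0,1\}$. A *source* $D$ is a measure on examples, of total mass at most 1, in which each subgroup $(y,s)$ has mass $p_{ys}>0$. Let $P_{ys}$ be the law of $x$ in that subgroup.

A training set from $D$ consists of $N$ independent *slots*. Each slot holds an example distributed according to $D$, and is empty with the leftover probability. Empty slots represent examples lost to under-representation. We write $n_s(D)=N\min(p_{0s},p_{1s})$. A learner sees the multiset of examples. It may be randomized and may depend on $N$, but it is told nothing about $D$ or the bias. All maps are assumed measurable.

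A *bias* $B$ specifies $\beta_{\text{pos}},\beta_{\text{neg}}\in(0,1]$ and $\nu\in[0,1)$ for each group. It keeps each positive with probability $\beta_{\text{pos}}$ and each negative with probability $\beta_{\text{neg}}$. It then flips each kept positive with probability $\nu$. The result is a source $BD$. This is the model of [2], except that either group may be affected.

A classifier $h(x,s)\in[-1,1]$ predicts 1 with probability $(1+h)/2$. Its advantage and balanced error on group $s$ are
$$J_s^D(h)=\tfrac12\big(\mathbb E_{P_{1s}}h-\mathbb E_{P_{0s}}h\big),\qquad \mathrm{BER}_s^D(h)=\frac{\mathrm{FNR}_s+\mathrm{FPR}_s}{2}=\frac{1-J_s^D(h)}2 .$$
A bias leaves $P_{1s}$ unchanged and replaces $P_{0s}$ by $cP_{0s}+(1-c)P_{1s}$. Hence
$$J_s^{BD}=c\,J_s^D,\qquad c=\beta_{\text{neg}}\,p_{0s}/p'_{0s}\in(0,1],\tag{1}$$
where $p'_{0s}$ is the subgroup mass in $BD$.

For a metric $\ell$, let $\ell^D(M;D')$ be the expected value of $\ell$ on $D$ when $M$ is trained on $D'$. We write $A_{1/2}$ for a learner $A$ run on $\lfloor N/2\rfloor$ slots.

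**Definition.** A learner $M$ is *bias-monotone* for $\ell$ if $\ell^D(M;B'BD)\ge \ell^D(M;BD)$ for all sources $D$ and all biases $B,B'$.

In particular, the expected heatmap of $M$ at $\nu=0$ is monotone in each $\beta$, and its label-bias curve is monotone in $\nu$.

## 4 Monotonicity of Fair Classifiers: Error Rate and Equalized Odds

The audit in [1] reports the error rate and the equalized odds [13] violation
$$\mathrm{EODDS}=\tfrac12|\mathrm{FNR}_0-\mathrm{FNR}_1|+\tfrac12|\mathrm{FPR}_0-\mathrm{FPR}_1|.$$
Both lead to obstructions.

**Proposition 1.** *Let $\mathcal X$ be a single point. For every $N$, a learner that is bias-monotone for the error rate has excess error at least $1/8$ on some distribution, even when trained on unbiased data.*

**Proposition 2.** *There are a distribution $D$ and a label bias $B$ with the following properties. On $BD$, one classifier minimizes both balanced errors and satisfies equalized odds. Yet suppose that learners $M_N$ are bias-monotone for $\mathrm{BER}_0$ and approach its minimum on $BD$ when trained on $BD$. Then $\liminf_N \mathrm{EODDS}^D(M_N;D)\ge 1/4$.*

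The proofs are in Appendix B.1. Proposition 2 rests on the sensitivity of equalized odds to label bias, which was observed in [2, 4]. It shows that a conversion to a bias-monotone learner cannot in general preserve equalized odds.

## 5 Monotonicity Theorems for Balanced Error

**Theorem 1.** *There is an absolute constant $C$ such that, for every learner $A$ and every $N\ge2$, there is a learner $M$ making $\mathrm{poly}(N)$ calls to $A$ with the following properties for both groups $s$.*

1. *$M$ is bias-monotone for $\mathrm{BER}_s$.*
2. *For every source $D$,*
$$\mathrm{BER}_s^D(M;D)\le \mathrm{BER}_s^D(A_{1/2};D)+C\sqrt{\frac{\ln N}{n_s(D)}} .$$

The proof is in Appendix B.2 and has three ingredients.

First, we run $A$ on randomly biased copies of half the data. A copy that keeps $j\ge1$ original negatives gets weight $1/j$. With this weight, a further random deletion or flip can only decrease the expected measure of any set of copies.

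Second, we compute a smoothed maximum of the candidates' holdout scores. We shrink the selected classifier toward a coin flip so that its true advantage matches this score in expectation, up to a tiny error. A stopped random walk supplies the shrinking factor. Performance therefore follows the score, which is monotone up to a tiny error, whichever candidate was selected.

Third, we mix in a weak learner that is strictly harmed by bias. This absorbs the remaining errors, even when every candidate is arbitrarily close to random guessing.

**Remark.** Part 2 can be applied to $BD$ and combined with (1). For example, let $A$ minimize each group's empirical balanced error over a class $\mathcal H$ of VC dimension $d$. The standard VC bound then gives a bias-monotone learner with
$$\mathrm{BER}^D_s(M;BD)\le\inf_{h\in\mathcal H}\mathrm{BER}_s^D(h)+O\Big(c^{-1}\sqrt{(d+\ln N)/n_s(BD)}\Big).$$

The cost to a group in Theorem 1 grows with the size of the entire training set. This is unavoidable.

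**Theorem 2.** *There is a constant $C'>0$ such that, for all large $N$, there are a finite $\mathcal X$ and a learner $A$ with the following property. For every $n\in[\ln N,N/4]$ and every learner $M$ that is bias-monotone for $\mathrm{BER}_0$, some source $D$ with $n_0(D)=n$ satisfies*
$$\mathrm{BER}_0^D(M;D)\ge \mathrm{BER}_0^D(A_{1/2};D)+C'\sqrt{\ln N/n}.$$

Equal weights on the two error types are also necessary.

**Theorem 3.** *Let $\ell=\theta\,\mathrm{FNR}_0+\mathrm{FPR}_0$ with $\theta>0$ and $\theta\neq1$. There is $\varepsilon>0$ such that, for all large $N$, there are a finite $\mathcal X$ and a learner $A$ with the following property. Every learner $M$ that is bias-monotone for $\ell$ satisfies $\ell^D(M;D)\ge\ell^D(A_{1/2};D)+\varepsilon$ for some source $D$ with $n_0(D)\ge N^{1/5}$.*

The proofs are in Appendices B.3 and B.4. Both lower bounds apply to all learners $M$, black-box or not.

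## 6 Discussion

### 6.1 Data Bias and Learning Curves

When all sampling rates are equal and $\nu=0$, a bias only reduces the sample size. In this direction the error rate can be made monotone [10]. Proposition 1 shows that it cannot once the rates depend on the label. Theorem 1 recovers monotonicity in all six bias parameters by passing to balanced error. For subgroups of constant mass, its cost has the same order as that of [10]. It does not subsume [10], which handles many labels and needs no upper bound $N$ on the sample size.

### 6.2 Practical Recommendations

An audit may find that some injected bias lowers the error rate. By Proposition 1, this happens to every useful learner on some distribution. An improvement in a group's expected balanced error is more informative, since Theorem 1 shows that it can be avoided at small statistical cost when parity is not required. We therefore suggest reporting group-wise balanced error alongside the metrics of [1].

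## 7 Conclusion

Any learner can be modified so that repairing under-representation or label bias, in either group, never increases either group's expected balanced error. We determined the worst-case cost of this guarantee up to a constant factor.

The conversion has limitations. It uses $N$, needs the group at prediction time, makes randomized predictions, and calls $A$ far too often to be practical. Removing the dependence on $N$ and allowing label flips in both directions remain open.

## Appendix A: Algorithm to Make a Learner Bias-Monotone

Assume that $N$ exceeds a large absolute constant. Otherwise $M$ outputs $h\equiv0$, which satisfies Theorem 1 for large $C$. Set
$$K=N^9,\qquad \delta=N^{-40},\qquad L=\ln(1/\delta),\qquad b=\lfloor N/6\rfloor .$$
The learner pads its input with empty slots to length $N$ and shuffles it, which gives i.i.d. slots. It takes disjoint blocks $T,U,V$ of $\lfloor N/2\rfloor$, $b$ and $2b-1$ slots.

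**Candidates.** Suppose a group has $a_1$ positives and $a_0$ negatives in $T$. Consider nonnegative integers with $i+l\le a_1$ and $j\le a_0$. Let $R_{i,l,j}$ be the law of the dataset formed from $i$ uniformly random positives, $l$ other uniformly random positives with flipped labels, and $j$ uniformly random negatives, all chosen without replacement. Put
$$\Pi=\sum_{i,l,j}u_jR_{i,l,j},\qquad u_0=a_1+1,\qquad u_j=1/j\quad(j\ge1).$$
This measure has total mass at most $N^3$, and gives mass at least $1/N$ to the unchanged data. Let $\pi_T$ be $N^{-6}$ times the product of the two groups' measures. It is a sub-probability measure on datasets, and $\pi_T(\{T\})\ge N^{-8}$.

A *candidate* is $A(Z)$ with $Z\sim\pi_T$, or the zero classifier with the leftover probability.

**Scores.** Predictions are constructed separately for each group, so fix $s$. Let $m_1,m_0$ count its positives and negatives in $U$, and let $m_1^V,m_0^V$ count them in $V$. Put $m=\min(m_1,m_0)$. For $m\ge1$, let $\hat J$ be the empirical version of $J_s$ on $U$, and define
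$$w=\sqrt{L/m},\qquad \lambda=\sqrt{Lm},\qquad \epsilon=100\sqrt L\,\big(m_1^{-1/2}+m_0^{-1/2}\big).$$
A classifier $h$ *passes* if $\hat J(h)>\epsilon$. This is possible only if $m>10^4L$. For a list $H$ of at most $K$ classifiers, define
$$\Phi(H)=\frac1\lambda\ln\Big(1+\delta\sum_{h\in H}e^{\lambda(\hat J(h)-\epsilon)}\Big).$$
If $m=0$, nothing passes and $\Phi=0$. Finally, let
$$\rho=\frac{2m_0}{m_0^V+1},\qquad \phi(T)=\frac{1+\#\{\text{examples in }T\}+\#\{\text{positives in }T\}}{2N}.$$

**Pseudocode for group $s$.**

1. Draw a list $H$ of $K$ independent candidates, and one further candidate $h_0$.
2. If nothing in $H$ passes, or $\min(m_1^V,m_0^V)<m$, set $h_{\rm main}=0$ and go to step 5.
3. Let $\hat h$ maximize $\hat J$ over $H$, and let $r=\rho\,\Phi(H)$. Pair the group's first $m$ positives in $V$ with its first $m$ negatives. For each pair $(x^+,x^-)$, draw a random sign with mean $(\hat h(x^+,s)-\hat h(x^-,s))/2$.
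4. Let $W_k$ be the partial sums of these signs and let $a=\lceil m(r+2w)\rceil$. Let $\tau$ be the first $k$ with $|W_k|=a$, or $\infty$ if there is none. Set $\xi=\operatorname{sign}(W_\tau)\,r\tau/a$ if $\tau\le m$, and $\xi=0$ otherwise. Set $h_{\rm main}=\xi\hat h$.
5. If the first two slots of $U$ hold, in order, a positive $x^+$ and a negative $x^-$ of group $s$, set $h_{\rm side}=\frac12\phi(T)\big(h_0(x^+,s)-h_0(x^-,s)\big)h_0$. Otherwise set $h_{\rm side}=0$.
6. On group $s$, output $(1-1/N)h_{\rm main}+h_{\rm side}/N$.

Since $|\xi|\le rm/a\le1$ and $\phi\le1$, the output is a valid classifier.

## Appendix B: Proofs

### B.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Fix $p_{01}=p_{11}=1/4$. Let $f(\alpha_1,\alpha_0)$ be the probability that the learner predicts 1 on group 0 when trained with $p_{10}=\alpha_1$ and $p_{00}=\alpha_0$. This is a polynomial.

On a test distribution with $\alpha_1+\alpha_0=1/2$, an acceptance probability $f$ gives error $1/4+\alpha_1-(\alpha_1-\alpha_0)f$. So when $\alpha_1>\alpha_0$, monotonicity gives $f(\alpha')\le f(\alpha)$ for all $0<\alpha'\le\alpha$ coordinatewise. When $\alpha_1<\alpha_0$, it gives the reverse inequality.

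Let $\alpha\to(1/4,1/4)$ from both sides. Then $f$ is constant on $(0,1/4)^2$, and hence everywhere. The excess error is therefore at least $1/8$ at $\alpha=(3/8,1/8)$ or at $\alpha=(1/8,3/8)$. ∎

*Proof of Proposition 2.* Let $\mathcal X=\{0,1\}$, $p_{1s}=1/3$ and $p_{0s}=1/6$. All positives have $x=1$. Negatives have $x=0$ in group 0 and uniform $x$ in group 1. Let $B$ flip the positives of group 0 with $\nu=1/2$, so that $c=1/2$.

In $BD$ the groups have identical class-conditional laws. Predicting $x$ is fair and optimal there, with advantage $1/2$. By (1), the expected $J_0^D$ of $M_N$ trained on $BD$ tends to 1. By monotonicity, the same holds when it is trained on $D$. Every classifier has $J_1^D\le1/2$ and $J_0^D-J_1^D\le2\,\mathrm{EODDS}^D$, which proves the claim. ∎

### B.2 Proof of Theorem 1

In this subsection $O(\cdot)$ hides absolute constants. A *move* deletes a positive, deletes a negative, or flips a positive, in a specified group. There are six moves. For a function $f$ of a block, let $Qf$ be its expectation after the move is applied to a uniformly random eligible example. If there is none, let $Qf=f$.

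Let $B_t$ be the bias that applies the move to each eligible example independently with probability $t$. For bounded $f$, the expectation $\mathbb E_{B_tD}f$ is a polynomial in $t$ of degree at most $N$, and
$$\frac{d}{dt}\,\mathbb E_{B_tD}f\,\Big|_{t=0}=\mathbb E_D\big[k\,(Qf-f)\big],\tag{2}$$
where $k$ is the number of eligible examples in the block.

**Lemma 1.** *For every $T$ and every move, $Q\pi_T\le\pi_T$ as measures.*

*Proof.* It suffices to consider $\Pi$ for the affected group. A deletion followed by $R_{i,l,j}$ has law $R_{i,l,j}$. Deletion shrinks the range of indices and does not increase $u_0$, so $Q\Pi\le\Pi$.

A flip followed by $R_{i,l,j}$ retains the flipped example with probability $j/(a_0+1)$. Its law is therefore
$$\Big(1-\frac j{a_0+1}\Big)R_{i,l,j}+\frac j{a_0+1}R_{i,l+1,j-1}.$$
For $j\ge1$, the coefficient of $R_{i,l,j}$ in $Q\Pi$ is thus at most
$$\frac1j\Big(1-\frac j{a_0+1}\Big)+\frac1{j+1}\cdot\frac{j+1}{a_0+1}=\frac1j .$$
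For $j=0$ it is at most $a_1+1/(a_0+1)\le u_0$. ∎

Next we study the score. For $m\ge1$, write $\Delta=\max_H\hat J-\epsilon$. The definition of $\Phi$ gives
$$\Delta-w\le\Phi(H)\le\max(\Delta,0)+K\delta,\qquad 0\le\Phi(H)\le1.\tag{3}$$

**Lemma 2.** *Fix $H$ and apply a move to group $s$ in $U$, assuming there is an eligible example. Then $Q\Phi\le\kappa\Phi+K\delta$, where $\kappa=1$ for a deletion and $\kappa=m_0/(m_0+1)$ for a flip.*

*Proof.* Primes denote values after the move. If $m'\le1$, nothing passes and $\Phi'\le K\delta$. So assume $m'\ge2$, which implies $m\ge1$.

Let $I$ be the set of labels whose counts change. Over the choice of the example, $\hat J'(h)$ has mean $\kappa\hat J(h)$ and lies in an interval of length $\sum_{y\in I}1/m_y'$. Hoeffding's lemma [14] and $\lambda'\le\sqrt{Lm'_y}$ give
$$\frac1{\lambda'}\ln\mathbb E\,e^{\lambda'\hat J'(h)}\le\kappa\hat J(h)+\frac{\sqrt L}4\sum_{y\in I}(m_y')^{-3/2}.$$
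If a count decreases, then
$$(m'_y)^{-1/2}-\kappa m_y^{-1/2}\ge\tfrac12(m'_y+1)^{-3/2}\ge\tfrac16(m'_y)^{-3/2}.$$
If $m_0$ increases, then
$$(m'_0)^{-1/2}-\kappa m_0^{-1/2}=\big(\sqrt{m_0'}-\sqrt{m_0}\big)/m_0'\ge\tfrac12(m'_0)^{-3/2}.$$
So $\epsilon'-\kappa\epsilon$ exceeds the Hoeffding term, and
$$\mathbb E\,e^{\lambda'(\hat J'(h)-\epsilon')}\le e^{\kappa\lambda'(\hat J(h)-\epsilon)}.$$

Put $f(z)=z^{-1}\ln\big(1+\delta\sum_H e^{z(\hat J(h)-\epsilon)}\big)$. Jensen's inequality gives $Q\Phi\le\kappa f(\kappa\lambda')$. We have $\kappa^2m'\le m$ for every move, so $\kappa\lambda'\le\lambda$. By the power mean inequality, $f(z)-z^{-1}\ln(1+\delta|H|)$ is nondecreasing for $z>0$. Hence $\kappa f(\kappa\lambda')\le\kappa f(\lambda)+K\delta/\lambda'$, which proves the lemma. ∎

In the next two lemmas, $U$ and $V$ are drawn from a source $D$. Write $p=p_{1s}$, $q=p_{0s}$ and $J=J^D_s$. Given counts with $m\ge1$, Hoeffding's inequality shows that each fixed $h$ satisfies
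$$\Pr\big(\hat J(h)-J(h)\ge w\big)\le\delta,\qquad \Pr\big(J(h)-\hat J(h)\ge w\big)\le\delta.\tag{4}$$

**Lemma 3.** *Fix a list $H$ of length $K$, and let $\omega=\sqrt{L/(b\min(p,q))}$. Then*
$$\Big|q\,\mathbb EJ(h_{\rm main})-\tfrac1b\mathbb E[m_0\Phi(H)]\Big|=O(NK\delta),\qquad \mathbb EJ(h_{\rm main})\ge\max_HJ-O(\omega).$$

*Proof.* We use two Chernoff bounds for a binomial $X$ with mean $\mu$. For $x\ge6\mu$ we have $\Pr(X\ge x)\le2^{-x}$. For $0\le x\le\mu$ we have $\Pr(|X-\mu|\ge x)\le2e^{-x^2/(3\mu)}$.

Suppose $\omega\ge1/40$. The second claim is then trivial. Also $\Pr(m>10^4L)\le\delta$, and outside this event $h_{\rm main}=0$ and $\Phi\le K\delta$. This gives the first claim.

Now suppose $\omega<1/40$. Let $\mathcal G$ be the event that:

- $m_1,\ m_0,\ m_1^V+1,\ m_0^V+1$ are within factors $1\pm2\omega$ of $bp,\ bq,\ 2bp,\ 2bq$ respectively, and
- $|\hat J-J|\le w$ on $H$.

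By the Chernoff bound and (4), $\Pr(\mathcal G^c)=O(K\delta)$. On $\mathcal G$ we have $\min(m_1^V,m_0^V)\ge m$, $w\le2\omega$ and $|\rho-1|\le5w$.

Condition on $U$ and the counts in $V$, and suppose that $\mathcal G$ holds. If nothing passes, then $h_{\rm main}=0$ and $\rho\Phi\le2K\delta$. Otherwise the signs in step 3 are i.i.d. with mean $j=J(\hat h)$. By (3), $r\le\Delta+6w$, while $j\ge\Delta+\epsilon-w$. So $j\ge r+5w$.

By Hoeffding's maximal inequality [14], with probability at least $1-e^{-2mw^2}\ge1-\delta$ we have $W_k>jk-2mw$ for all $k\le m$. In that case the walk stays above $-a$, and $W_m>m(r+3w)\ge a$. Thus $\tau\le m$ and $W_\tau=a$.

Let $\tau'=\min(\tau,m)$. Wald's identity $j\,\mathbb E\tau'=\mathbb EW_{\tau'}$ gives
$$j\,\mathbb E\xi-r=j\,\mathbb E\big[\xi-r\tau'/a\big]+\frac ra\,\mathbb E\big[W_{\tau'}-a\big].$$
Both integrands vanish when $\tau\le m$ and $W_\tau=a$. Since $r\le j\le1$, each term has absolute value at most $2\delta$.

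We always have $0\le\rho\Phi\le N$. Removing the conditioning therefore gives
$$\big|\mathbb EJ(h_{\rm main})-\mathbb E[\rho\Phi]\big|=O(NK\delta).$$
The variable $m_0^V\sim\mathrm{Bin}(2b-1,q)$ is independent of $U$, and
$$\mathbb E\frac2{m_0^V+1}=\frac{1-(1-q)^{2b}}{bq},\qquad (1-q)^{2b}\le\delta.$$
This proves the first claim. On $\mathcal G$, (3) gives $\rho\Phi\ge\max_HJ-O(\omega)$. Since $NK\delta\le\omega$, the second claim follows. ∎

Call $h$ *weak* for $D$ if $pq\,J(h)^2\le N^{-4}$.

**Lemma 4.** *A weak classifier passes with probability at most $N^2pq\,\delta$.*

*Proof.* Passing requires one slot with a positive and another with a negative, which has probability at most $N^2pq$. If $|J(h)|\le1/N$, passing also requires $\hat J(h)-J(h)\ge w$, so (4) gives the claim.

Otherwise $pq\le N^{-2}$, so $\min(p,q)\le1/N$. Passing requires the two slots above and at least $k=\lceil10^3L\rceil$ further slots from the rarer class. A union bound gives probability at most $N^2pq\binom NkN^{-k}\le N^2pq/k!\le N^2pq\,\delta$. ∎

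*Proof of Theorem 1, part 2.* With probability at least $1-e^{-N}$, some entry of $H$ is produced from $Z=T$. Given $T$, the first such entry is distributed as $A(T)$. Hence $\mathbb E\max_HJ\ge\mathbb EJ(A(T))-2e^{-N}$. Step 6 changes the advantage by at most $2/N$. Lemma 3 now gives the claim, since $\omega=O(\sqrt{\ln N/n_s(D)})$. ∎

*Proof of Theorem 1, part 1.* Fix a source $D$ and a move, and put $D_t=B_tD$. The symbols $p,q,J$ refer to $D$, and $p_t,q_t,J_t$ refer to $D_t$. Let $\Gamma(t)$ be the expected value of $J$ when $M$ is trained on $D_t$. We first show that $\Gamma'(0)\le0$.

Let $\beta_t=1-t$ if the move deletes negatives of group $s$, and $\beta_t=1$ otherwise. By (1),
$$q_tJ_t=\beta_tqJ,\qquad p_t\le p,\qquad |J_t|\le|J|.$$
In particular, a classifier that is weak for $D$ is weak for $D_t$.

For a fixed list $H$, let $H^*$ be the sublist of entries that are not weak for $D$. Write $\mathbb E_t$ for expectation with $U,V$ drawn from $D_t$. Define
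$$G_t(H)=\mathbb E_tJ(h_{\rm main}),\qquad F_t(H)=\frac{\mathbb E_t[m_0\Phi(H^*)]}{b\,\beta_t\,q},\qquad \sigma(H)=pq\sum_{h\in H}J(h)^2 .$$
Also put $\Sigma(T)=pq\,\mathbb E[J(h_0)^2\mid T]$, so that $\mathbb E[\sigma(H)\mid T]=K\Sigma(T)$.

**Step 1: performance follows the score.** We claim that, for every $H$ and every $t\in[0,1/2]$,
$$|G_t(H)-F_t(H)|\le O(N^{10}K\delta)\,\sigma(H).\tag{5}$$

Suppose $H^*$ is empty, so that $F_t=0$. The factor $\xi$ is an odd function of the $m$ signs, bounded by 1. Its mean is zero for unbiased signs. Coupling with unbiased signs therefore gives $|\mathbb E\xi|\le m|j|$ for signs of mean $j$. By Lemma 4,
$$|G_t(H)|\le\sum_{h\in H}N^2p_tq_t\delta\cdot N|J_t(h)|\,|J(h)|\le N^3\delta\,\sigma(H).$$

Suppose $H^*$ is nonempty, so that $\sigma(H)\ge N^{-4}$ and $q\ge N^{-4}$. Unless a weak entry passes, $0\le\Phi(H)-\Phi(H^*)\le K\delta$. Lemma 4 thus gives $\mathbb E_t|\Phi(H)-\Phi(H^*)|=O(N^2K\delta)$. Combining this with Lemma 3 for $D_t$ gives $\beta_tq\,|G_t-F_t|=O(N^2K\delta)$, and (5) follows.

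The blocks are independent, so $\Gamma'(0)$ is the sum of two partial derivatives: one from biasing $(U,V)$ and one from biasing $T$. We show that neither is positive.

**Step 2: bias in $U$ and $V$.** A move in the other group has no effect here, so suppose that the move is in group $s$. Both $G_t$ and $F_t$ are polynomials in $t$ of degree at most $N$. For $F_t$ with $\beta_t=1-t$, this holds because the numerator vanishes at $t=1$.

Apply (2) to $f=m_0\Phi(H^*)$. For a flip or the deletion of a positive, Lemma 2 gives $k(Qf-f)\le N^2K\delta$. For the deletion of a negative, $k=m_0$ and Lemma 2 gives $k(Qf-f)\le-f+N^2K\delta$. In that case the term $-f$ cancels the contribution from differentiating $1/\beta_t$. So in all cases
$$\partial_tF_t|_{t=0}\le N^2K\delta/(bq).$$
When $H^*$ is nonempty, this is at most $N^{10}K\delta\,\sigma(H)$. When $H^*$ is empty, the derivative is zero.

Markov's inequality for polynomials [15] states that a polynomial $P$ of degree at most $N$ satisfies $|P'(0)|\le4N^2\max_{[0,1/2]}|P|$. Applying it to (5) gives
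$$\partial_tG_t|_{t=0}\le O(N^{12}K\delta)\,\sigma(H).$$

For each of the three moves, $p_tq_tJ_t=(1-t)pqJ$. Hence
$$\mathbb E_t[J(h_{\rm side})\mid T]=(1-t)\,\phi(T)\Sigma(T).$$
Since $\phi\ge1/(2N)$ and $N^{12}K^2\delta=N^{-10}$, the first partial derivative is at most
$$\Big(O(N^{-10})-\frac1{2N^2}\Big)\mathbb E\,\Sigma(T)\le0 .$$

**Step 3: bias in $T$.** Now $Q$ acts on $T$, and the move may be in either group. Lemma 1 gives $Q\Sigma\le\Sigma$. Let $\bar F(T)=\mathbb E[F_0(H)\mid T]$ and $\bar G(T)=\mathbb E[G_0(H)\mid T]$. We claim that $Q\bar F\le\bar F$.

Fix $U$ with $m\ge1$. Let $z(h)=\delta e^{\lambda(\hat J(h)-\epsilon)}$ if $h$ is not weak, and $z(h)=0$ otherwise. For $u>0$, put
$$x_u(T)=\mathbb E\big[1-e^{-uz(h_0)}\mid T,U\big].$$
The zero classifier is weak, so $x_u(T)$ is the integral against $\pi_T$ of a nonnegative function that does not depend on $T$. Lemma 1 gives $Qx_u\le x_u$. Using $\ln(1+y)=\int_0^\infty(1-e^{-uy})e^{-u}\,du/u$, we obtain
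$$\mathbb E[\Phi(H^*)\mid T,U]=\frac1\lambda\int_0^\infty\Big(1-\big(1-x_u(T)\big)^K\Big)\frac{e^{-u}}u\,du .$$
The map $x\mapsto1-(1-x)^K$ is concave and increasing on $[0,1]$. Jensen's inequality, followed by averaging over $U$ with weight $m_0/(bq)$, proves the claim.

By (5), it follows that $Q\bar G-\bar G\le O(N^{10}K^2\delta)\,\Sigma=O(N^{-12})\,\Sigma$. When there is an eligible example, the move lowers $\phi$ by at least $1/(2N)$, so $Q(\phi\Sigma)-\phi\Sigma\le-\Sigma/(2N)$. By (2), the second partial derivative is at most
$$\Big(O(N^{-12})-\frac1{2N^2}\Big)\mathbb E[k\,\Sigma(T)]\le0 .$$

**Step 4: arbitrary biases.** We have shown that $\Gamma'(0)\le0$ for every source and every move. Now $B_{t'}B_t=B_{t+(1-t)t'}$, and $J_t$ is a positive multiple of $J$. Applying the result to the source $D_t$ therefore gives $\Gamma'(t)\le0$ for all $t\in[0,1)$.

Every bias is a composition of six biases of the form $B_t$. By (1), the advantage changes only by positive factors along such a composition. Hence $M$ is bias-monotone for $\mathrm{BER}_s$. ∎

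### B.3 Proof of Theorem 2

Let $d=\lfloor\frac14\log_2N\rfloor$, $\gamma=\sqrt{d/(12n)}\le1/2$ and $\mathcal X=[d]\times\{\pm1\}$. For $v\in\{\pm1\}^d$ and $r\in[1/4,1/2]$, define a source $D_{v,r}$ as follows. Group 0 has $p_{10}=p_{00}=n/N$ and
$$P_{10}(i,z)=\frac{1+\gamma v_iz}{2d},\qquad P_{00}(i,z)=\frac{1-\gamma v_iz}{2d}.$$
Group 1 has total mass $r$, with uniform features and independent uniform labels. Then
$$J_0(h)=\frac\gamma d\sum_{i=1}^dv_i\,\frac{h((i,1),0)-h((i,-1),0)}2 .$$

Assign to the $2^d$ vectors $v$ equally spaced values $r_v\in[1/4,1/2]$. Their spacing is at least $N^{-1/4}/4$. The learner $A$ divides its number of group-1 examples by $\lfloor N/2\rfloor$, finds the nearest $r_v$, and outputs $(i,z)\mapsto v_iz$. By Chebyshev's inequality, on $D_{v,r_v}$ it identifies $v$ with probability $1-O(N^{-1/2})$. Its expected advantage is therefore at least $3\gamma/4$ for large $N$.

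Now train $M$ on $D_{v,1/2}$. If $v$ and $v'$ differ in one coordinate, the KL divergence between the two training sets is
$$\frac{2n}d\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{6n\gamma^2}d=\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Pairing each $v$ with its neighbor in coordinate $i$ shows that the $i$th summand above has mean at most $1/2$ for uniform $v$. So for some $v$, the expected advantage of $M$ is at most $\gamma/2$.

The source $D_{v,r_v}$ arises from $D_{v,1/2}$ by under-sampling group 1, which leaves $J_0$ unchanged. By monotonicity, $M$ has expected advantage at most $\gamma/2$ on $D_{v,r_v}$ as well. The gap in balanced error is at least $\gamma/8=\Omega(\sqrt{\ln N/n})$. ∎

### B.4 Proof of Theorem 3

On a finite space, let $\varrho(x)=P_{00}(x)/P_{10}(x)$. A classifier with acceptance probabilities $f(x)$ on group 0 has
$$\ell=\theta+\sum_xP_{10}(x)\big(\varrho(x)-\theta\big)f(x).$$
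Call a number *near* if it lies strictly on the same side of $\theta$ as 1, and *far* if it lies strictly on the other side. The optimal decision at $x$ depends only on whether $\varrho(x)$ is near or far. Label bias replaces $\varrho$ by $\psi(\varrho)=c\varrho+1-c$.

Set $\varrho_2=\theta^2$, and choose $c\in(1/2,1)$ so close to 1 that $\psi((\theta+\theta^2)/2)$ is far. Then choose a far number $\varrho_1>0$ so close to $\theta$ that $\psi(\varrho_1)$ is near and $\psi(\bar\varrho)$ is far, where $\bar\varrho=(\varrho_1+\varrho_2)/2$.

Let $d=\lceil\sqrt N\rceil$ and $\mathcal X=\{0\}\cup([d]\times\{\pm1\})$. For $v\in\{\pm1\}^d$, define $D_v$ with all subgroup masses $1/4$ and with group 1 concentrated at 0. Give each point $(i,z)$ mass $\eta/(2d)$ under $P_{10}$. Its ratio is $\varrho_1$ if $z=v_i$, and $\varrho_2$ otherwise. The point 0 takes the remaining mass of both laws. Fix $\eta>0$ so small that these masses are positive and their ratio $\varrho_0$ is near. The optimal classifier $h^*$ for $D_v$ is then the same for all $v$.

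Let $B$ flip the positives of group 0 with $\nu=1/c-1$, which produces the factor $c$ in (1). Let $B'$ keep every example with probability $N^{-3/4}$. For large $N$, both $BD_v$ and $B'BD_v$ have $n_0\ge N^{1/5}$. They define the same loss $\ell$.

The learner $A$ outputs $h^*$ if it receives fewer than $\sqrt N$ examples. Otherwise it minimizes the empirical version of $\ell$. Suppose the theorem fails for this $A$. Then along a sequence $N\to\infty$ there are bias-monotone learners $M$ whose loss is at most that of $A_{1/2}$ plus $o(1)$, uniformly over these sources.

*Training on $BD_v$.* Since $|\mathcal X|=O(\sqrt N)$, Hoeffding's inequality and a union bound show that $A_{1/2}$ is within $o(1)$ of optimal for $BD_v$. Hence so is $M$. As $\psi(\varrho_1)$ is near, $M$ disagrees with $h^*$ on an expected $1-o(1)$ fraction of the points $(i,v_i)$. Therefore
$$\ell^{D_v}(M;BD_v)\ge\ell^{D_v}(h^*)+\eta|\varrho_1-\theta|/2-o(1).\tag{6}$$

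*Training on $B'BD_v$.* Let $v$ be uniformly random. The pair $\{i\}\times\{\pm1\}$ appears in the training set with probability $O(N^{1/4}/d)=o(1)$, which does not depend on $v$. When the pair is absent, the output is independent of $v_i$. So the probabilities of disagreeing with $h^*$ at $(i,v_i)$ and at $(i,-v_i)$ differ by $o(1)$, uniformly in $i$.

Let $e_0$ be the disagreement probability at 0, and let $\bar e$ be its average over the other points. The expected loss of $M$ on $BD_v$, minus that of $h^*$, is
$$(1-\eta)\,|\psi(\varrho_0)-\theta|\,e_0+\eta\,|\psi(\bar\varrho)-\theta|\,\bar e+o(1).$$
Here $A_{1/2}$ outputs $h^*$ with probability $1-o(1)$, so this quantity is at most $o(1)$. Thus $e_0$ and $\bar e$ are $o(1)$. On average over $v$, it follows that
$$\ell^{D_v}(M;B'BD_v)\le\ell^{D_v}(h^*)+o(1).$$
Comparing with (6), the additional bias $B'$ strictly helps $M$ for some $v$ when $N$ is large. This contradicts bias-monotonicity. ∎
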